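\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.6cm,vmargin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Robust Price Discrimination via a Random Surplus Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer segments a market on behalf of the buyer without knowing the seller's valuation. For finitely many buyer valuations, with ties broken in the buyer's favor, Arieli, Babichenko, Madmon and Tennenholtz showed that the designer can hold her regret to at most $1/e$ times the optimal buyer surplus against a seller of valuation zero. We give a proof of a few lines. The designer draws a target level of surplus and prepares for the highest seller valuation at which that target is feasible. The target then acts as a posted price, and the bound follows by integrating a constant. We also give a short proof that the bound is tight for two buyer valuations.
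\end{abstract}

\section{Introduction}

In the model of \citet{bbm}, a \emph{designer} observes a \emph{buyer's} valuation and discloses information about it to a \emph{seller}, who then posts a price. A disclosure policy is called a \emph{segmentation}. When the seller's own valuation $s$ is known, \citet{bbm} determine the largest buyer surplus $U^*(s)$ that a segmentation can produce.

\citet{abmt} ask how much is lost when $s$ is unknown. In their model the buyer has finitely many possible valuations, and ties are resolved in the buyer's favor. Their main theorem gives one segmentation whose buyer surplus is at least $U^*(s)-U^*(0)/e$ for every $s\ge0$. It is a \emph{BBM segmentation}: the designer guesses the seller's valuation at random and segments optimally for her guess.

Their proof first studies the shape of $U^*$, including its absolute continuity, its differentiability and the range on which it strictly decreases. It then bounds the regret by the payoff in an auxiliary zero-sum game and removes dominated strategies. Finally, it solves that game by deriving a mixed strategy for each player from indifference conditions.

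We prove the same theorem (Theorem~\ref{thm:main}) without any of these steps. The proof covers every prior and every measurable choice of optimal segmentations. It uses only that a seller with a lower valuation posts a weakly lower price, and that $U^*$ is continuous and eventually zero. The segmentation is the one found by \citet{abmt}; our contribution is the argument.

\paragraph{Techniques}
We index the designer's options by the surplus they aim for. Given a target $t$, take the highest seller valuation at which surplus $t$ is feasible, and segment optimally for it. Since lower valuations lead to lower prices, \emph{this one segmentation delivers $t$ whenever any segmentation does}. So the designer can name $t$ and collect at least $t$ whenever $t\le U^*(s)$. This is the position of a monopolist who posts the price $t$ to a customer of unknown value $U^*(s)$. Drawing $t$ with density $1/t$, as \citet{bs} do for that monopolist, completes the proof.

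\paragraph{Paper structure}
Section~\ref{sec:known} sets up the model, and Section~\ref{sec:main} proves the main theorem. That proof does not depend on Sections~\ref{sec:binary} and~\ref{sec:ext}, which apply the same viewpoint to tightness for two buyer valuations and to other performance criteria. For completeness, the appendix reproves the classical formula for $U^*$.

\subsection{Related Work}

\paragraph{Price discrimination with an unknown seller}
The closest work is \citet{abmt}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. Mixing optimal segmentations is their idea, and so is the observation that a guess above the true valuation secures the optimal surplus of the guess. They also point out that their auxiliary game has the game of \citet{bs} as a special case. Our proof shows that the special case already suffices. \citet{deng} study the Bayesian version, in which the seller's valuation has a known distribution, and describe the achievable welfare outcomes by a linear program.

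\paragraph{Robust pricing and persuasion}
The density $1/t$, and the equal-revenue distribution used in our lower bound, come from the minimax-regret pricing problem of \citet{bs}. The short calculations with them are standard; see \citet[Proposition~2.3]{hartline}. The price distribution behind our ratio guarantee is also known; see \citet{em} and \citet[Proposition~2.4]{hartline}. We carry out each calculation where it is needed. In a related argument, \citet{btxz} obtain regret at most $1/e$ in binary-action persuasion with monotone receiver utilities by randomizing the probability mass that the sender pools.

\section{Preliminaries: A Known Seller Valuation}
\label{sec:known}

The buyer's valuation lies in $B=\{b_1,\dots,b_n\}$, where $0<b_1<\dots<b_n$, and has a full-support prior $\mu\in\Delta(B)$. A \emph{segment} is a distribution $p\in\Delta(B)$. A \emph{segmentation} is a distribution $\sigma$ over segments with mean $\mu$, and $\Sigma$ is the set of segmentations. Write $D_p(x)=\sum_{j:\,b_j\ge x}p_j$ for the demand at price $x$, and $y^+=\max\{y,0\}$.

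In segment $p$, a seller with valuation $s\ge0$ posts her lowest optimal price,
\[
\pi(p;s)=\min\,\argmax_{x\in B}\,(x-s)D_p(x).
\]
The buyer surplus in a segment, the buyer surplus of a segmentation, and the optimal buyer surplus are
\[
U(p;s)=\sum_{j=1}^n p_j\bigl(b_j-\pi(p;s)\bigr)^+,\qquad
U(\sigma,s)=\E_{p\sim\sigma}[U(p;s)],\qquad
U^*(s)=\sup_{\sigma\in\Sigma}U(\sigma,s).
\]
All three are nonnegative. By \citet{bbm}, the supremum is attained and equals the gains from trade minus the uniform-price profit:
\begin{equation}\label{eq:bbm}
U^*(s)=\sum_{j=1}^n\mu_j(b_j-s)^+-\max_{x\in B}\,(x-s)^+D_\mu(x).
\end{equation}
The main proof takes from this formula only that \emph{$U^*$ is continuous and vanishes on $[b_n,\infty)$}.

For each $s$, fix an optimal segmentation $\sigma^*(s)$. Any choice will do, provided that it is measurable in $s$, so that mixtures are defined. Appendix~\ref{app} proves \eqref{eq:bbm} and exhibits such a choice.

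\section{The Regret Bound}
\label{sec:main}

Suppose now that the designer must choose $\sigma$ without knowing $s$. The \emph{regret} of $\sigma$ and the \emph{overall regret} are
\[
R(\sigma)=\sup_{s\ge0}\,\{U^*(s)-U(\sigma,s)\},\qquad R=\inf_{\sigma\in\Sigma}R(\sigma).
\]

\begin{definition}
A \emph{BBM segmentation} is a mixture $\E[\sigma^*(s_D)]$, where $s_D\ge0$ is a random variable.
\end{definition}

Such a mixture has mean $\mu$, so it belongs to $\Sigma$.

\begin{theorem}[\citealp{abmt}]\label{thm:main}
There is a BBM segmentation $\sigma$ with $R(\sigma)\le U^*(0)/e$. In particular, $R\le U^*(0)/e$.
\end{theorem}

We need one standard observation from monopoly pricing.

\begin{lemma}\label{lem:mono}
For every segmentation $\sigma$, the surplus $U(\sigma,s)$ is nonincreasing in $s$. Hence so is $U^*(s)$.
\end{lemma}

\begin{proof}
At valuation $s$, the price $x=\pi(p;s)$ is strictly more profitable than every lower price $y\in B$. Raising $s$ by $\varepsilon>0$ reduces the profit from $x$ by $\varepsilon D_p(x)$, and the profit from $y$ by $\varepsilon D_p(y)\ge\varepsilon D_p(x)$. So $x$ still beats $y$. Thus the price in a segment cannot fall, and the buyer surplus cannot rise.
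\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $M=U^*(0)$. By Lemma~\ref{lem:mono} we have $0\le U^*\le M$, so we may assume $M>0$. For a target $t\in(0,M]$, let
\[
s_t=\max\{s\ge0: U^*(s)\ge t\}.
\]
The maximum exists because $U^*$ is continuous and eventually zero. It is monotone in $t$, hence measurable. If $t\le U^*(s)$, then $s\le s_t$, and Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:key}
U(\sigma^*(s_t),s)\ \ge\ U(\sigma^*(s_t),s_t)\ =\ U^*(s_t)\ \ge\ t.
\end{equation}
Draw $T$ from $[M/e,M]$ with density $1/t$, which integrates to $1$, and let $\sigma=\E[\sigma^*(s_T)]$. Fix $s\ge0$. If $U^*(s)\le M/e$, the loss at $s$ is at most $M/e$ because surplus is nonnegative. Otherwise, keeping only the targets $t\le U^*(s)$,
\[
U(\sigma,s)=\int_{M/e}^{M}U(\sigma^*(s_t),s)\,\frac{dt}{t}\ \ge\ \int_{M/e}^{U^*(s)}t\,\frac{dt}{t}\ =\ U^*(s)-\frac Me.\qedhere
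\]
\end{proof}

We keep the notation $M$ and $s_t$ from here on.

\begin{remark}
Where $U^*(s)\ge M/e>0$, our guess satisfies
\[
\Pr(s_T\ge s)=\Pr\bigl(T\le U^*(s)\bigr)=1+\ln\bigl(U^*(s)/M\bigr).
\]
Differentiating recovers the hazard-rate density $-(U^*)'/U^*$ of \citet{abmt}. The shape of $U^*$ affects only the translation of targets into guesses, which explains why the bound depends on $U^*(0)$ alone.
\end{remark}

\begin{remark}
The proof allows $U^*$ to have flat pieces anywhere, and these do occur. For the uniform prior on $\{1,3,4\}$, formula \eqref{eq:bbm} gives $U^*(0)=2/3$ and $U^*(s)=1/3$ for all $s\in[1,2]$. So the assertion in Lemma~1 of \citet{abmt}, that $U^*$ is first constant and then strictly decreasing up to $b_{n-1}$, can fail. Their theorem is unaffected.
\end{remark}

\section{Tightness for Two Buyer Types}
\label{sec:binary}

\begin{theorem}[\citealp{abmt}]\label{thm:binary}
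If $n=2$, then $R=U^*(0)/e$, and a BBM segmentation achieves this value.
\end{theorem}

With two types, \emph{every} segment acts as a posted price. We can therefore bound the surplus one segment at a time, with no need for the minimax theorem or the concavification used in the original proof.

\begin{lemma}\label{lem:lower}
Let $n=2$ and $0<a\le M$. Let $V$ take values in $[a,M]$, with $\Pr(V\ge t)=a/t$ for $t\in[a,M]$. Then
\[
\E[U^*(s_V)]=a\bigl(1+\ln(M/a)\bigr),\qquad\text{and}\qquad \E[U(\sigma,s_V)]\le a\quad\text{for every }\sigma\in\Sigma.
\]
\end{lemma}

\begin{proof}
Let $d=b_2-b_1$. Formula \eqref{eq:bbm} becomes $U^*(s)=\min\{d\mu_2,\ \mu_1(b_1-s)^+\}$. Thus $s_v=b_1-v/\mu_1$ and $U^*(s_v)=v$ for $v\in(0,M]$. The first claim follows from $\E[V]=a+\int_a^M(a/t)\,dt$.

In segment $p$, the seller posts $b_1$ exactly when $(b_1-s)p_1\ge dp_2$. The buyer surplus is $dp_2$ in that case and zero otherwise. If $p_1>0$, put $t=\mu_1dp_2/p_1$. Then
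\[
\E[U(p;s_V)]=\frac{p_1}{\mu_1}\,t\Pr(V\ge t)\le\frac{p_1}{\mu_1}\,a,
\]
since $t\Pr(V\ge t)\le a$ for all $t\ge0$. If $p_1=0$, the surplus is zero and the same bound holds. Averaging over $p\sim\sigma$ and using $\E[p_1]=\mu_1$ proves the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:binary}}]
Here $M=\min\{(b_2-b_1)\mu_2,\ b_1\mu_1\}>0$. By Lemma~\ref{lem:lower} with $a=M/e$, every segmentation loses at least $2a-a=M/e$ on average against $s_V$. Hence $R\ge M/e$, and Theorem~\ref{thm:main} supplies a matching BBM segmentation.
\end{proof}

\section{Extensions}
\label{sec:ext}

Assume $M>0$. For any random target $T\in(0,M]$, inequality \eqref{eq:key} shows that $\sigma=\E[\sigma^*(s_T)]$ satisfies
\begin{equation}\label{eq:transfer}
U(\sigma,s)\ \ge\ \E\bigl[T\,\ind\{T\le v\}\bigr],\qquad\text{where } v=U^*(s).
\end{equation}
The right side is the revenue from posting the random price $T$ to a customer of value $v$. To treat other criteria, we change only the law of $T$.

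\subsection{The Case of a Bounded Seller Valuation}

Part~(i) below recovers the bound of \citet{abmt} for a restricted seller valuation.\footnote{The condition $m\ge M/e$ appears in their Lemma~5 but not in their Proposition~1. It is needed: if $n=2$ and $m<M/e$, the valuations in the proof of Theorem~\ref{thm:binary} all lie below $\bar s$, so the regret remains $M/e$.} Part~(ii) concerns the multiplicative criterion, which they leave for future work.

\begin{proposition}\label{prop:bounded}
Let $\bar s\ge0$ satisfy $m:=U^*(\bar s)>0$.
\begin{enumerate}
\item[(i)] If $m\ge M/e$, some BBM segmentation has $U^*(s)-U(\sigma,s)\le m\ln(M/m)$ for all $s\in[0,\bar s]$.
\item[(ii)] Let $k=1/(1+\ln(M/m))$. Some BBM segmentation has $U(\sigma,s)\ge kU^*(s)$ for all $s\in[0,\bar s]$. If $n=2$, no segmentation guarantees a larger factor on this interval.
\end{enumerate}
\end{proposition}

\begin{proof}
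For $s\le\bar s$ we have $v\in[m,M]$. For (i), give $T$ density $1/t$ on $[m,M]$ and an atom of mass $1-\ln(M/m)$ at $m$. The right side of \eqref{eq:transfer} equals $v-m\ln(M/m)$. For (ii), give $T$ density $k/t$ on $[m,M]$ and an atom of mass $k$ at $m$. The right side equals $k(v-m)+km=kv$.

Now let $n=2$. If $m=M$, then $k=1$, which cannot be improved. If $m<M$, then $m=\mu_1(b_1-\bar s)$, so $\bar s=s_m$. In Lemma~\ref{lem:lower} with $a=m$, the valuation $s_V$ therefore lies in $[0,\bar s]$. The expected optimum is $m/k$, while every segmentation yields at most $m$ in expectation.
\end{proof}

\subsection{The Case of Weighted Regret}

\begin{proposition}[\citealp{abmt}]
For each $\lambda\in(0,1)$, some BBM segmentation satisfies
\[
\lambda U^*(s)-(1-\lambda)U(\sigma,s)\le\lambda Me^{-(1-\lambda)/\lambda}\qquad\text{for all }s\ge0.
\]
\end{proposition}

\begin{proof}
Let $k=\lambda/(1-\lambda)$ and $a=Me^{-1/k}$, and give $T$ density $k/t$ on $[a,M]$. By \eqref{eq:transfer}, $U(\sigma,s)\ge k(v-a)^+$. So the left side is at most $\lambda v-\lambda(v-a)^+\le\lambda a$.
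\end{proof}

\section{Discussion}

The constant $1/e$ in robust price discrimination is inherited from robust pricing. All segmentations rank seller valuations in the same order, so a target that is met at the hardest feasible valuation is met at every feasible one. This gives the designer every guarantee available to a monopolist whose customer has value $U^*(s)$.

\paragraph{Future directions}
Inequality \eqref{eq:transfer} counts no surplus when the target is infeasible, and none in excess of the target when it is feasible. For two buyer types, Theorem~\ref{thm:binary} shows that this costs nothing in the worst case. A numerical example of \citet{abmt} indicates that with three types the designer can do better. We do not determine the overall regret, or the best factor in Proposition~\ref{prop:bounded}(ii), for $n\ge3$.

\appendix

\section{Omitted Proofs: The Known-Valuation Benchmark}
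\label{app}

This is the greedy construction of \citet{bbm}, written for a general seller valuation $s$.

\begin{proof}[Proof of \eqref{eq:bbm}, with a measurable choice of $\sigma^*$]
Suppose first that $s\ge b_n$. A price $x$ that leaves positive buyer surplus has $x<b_n$ and $D_p(x)>0$. Then $(x-s)D_p(x)<(b_n-s)D_p(x)\le(b_n-s)D_p(b_n)$, so $x$ is not posted. Thus $U^*(s)=0$, and we let $\sigma^*(s)$ disclose nothing.

Now let $s<b_n$, and write the right side of \eqref{eq:bbm} as $W-\Pi$. Under any segmentation, total surplus is at most $W$, and the seller can earn $\Pi$ by posting a uniform price. Hence $U^*(s)\le W-\Pi$.

For a nonempty $S\subseteq B\cap(s,\infty)$, let $p^S$ be the segment with support $S$ and demand $(\min S-s)/(x-s)$ at each $x\in S$. Its optimal prices are exactly the elements of $S$, so the seller posts $\min S$ and everyone buys. Put each type $b_j\le s$ in a segment of its own, where neither side earns anything. Let $r$ be the remaining mass vector. While $r\ne0$, let $S$ be its support and subtract the largest multiple of $p^S$ that keeps $r$ nonnegative. That multiple is the weight of $p^S$.

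The support shrinks in each round. So there are at most $n$ rounds, and any price $z$ in the last support lies in all of them. This price is optimal in every segment, including those of the types $b_j\le s$. The seller therefore earns $(z-s)D_\mu(z)\le\Pi$. Total surplus is $W$, so the buyer surplus is at least $W-\Pi$, which proves \eqref{eq:bbm}. The segments and weights are computed from $s$ by a bounded number of arithmetic operations and comparisons, so they are Borel functions of $s$.
\end{proof}

\begin{remark}
For this choice of $\sigma^*$, the segmentation in Theorem~\ref{thm:main} has regret exactly $M/e$, in agreement with Corollary~1 of \citet{abmt}. Indeed, let $M>0$. Continuity gives $U^*(s_t)=t$, so the valuation $s=s_{M/e}$ almost surely exceeds the guess $s_T$. A seller whose valuation exceeds the guess strictly prefers the top of each segment's support to every lower price. Hence $U(\sigma,s)=0$, while $U^*(s)=M/e$.
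\end{remark}

\end{document}
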